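# THE CONCENTRATION FUNCTION OF A NONREGULAR CDF ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Beran's convolution theorem bounds the limiting Lévy concentration function of a regular cdf estimator by that of the Brownian bridge, which at small radius $t$ is exponentially small in $t^{-2}$. Without regularity, the bound can fail at all continuous cdf's at once. For each $t>0$, a uniformly $n^{1/2}$-consistent estimator can have concentration arbitrarily near $\frac12$ along every local sequence of every continuous cdf. The constant $\frac12$ is best possible for $t\le\frac1{15}$. If the center of concentration must lie within $t^{-a}$ of the origin, with $t$ small and $a\ge8$, the best concentration has exact order $\min(1,at^2)$. If instead the least favorable cdf is chosen freely for each $n$, Beran's bound holds asymptotically for every uniformly consistent estimator.

*AMS subject classifications.* Primary 62G05; Secondary 62G20, 62C20.

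*Key words and phrases.* Distribution function, concentration function, regular estimation, bias, rounding.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a continuous cdf $F$ on $[0,1]$. Write $\tilde F_n$ for the usual piecewise linear version of the sample cdf (Billingsley (1968), page 104), $\|\cdot\|$ for the sup-norm, and $B$ for the standard Brownian bridge. The concentration function $K_{\mathscr D}(t)$ of a distribution $\mathscr D$ on $C[0,1]$ is the supremum of the probabilities of closed balls of radius $t$. Beran (1977) deduced from his convolution theorem that the limit law $\mathscr D$ of $n^{1/2}(\hat F_n-F)$, for a regular estimator $\hat F_n$, is no more concentrated than the bridge. By Anderson's (1955) inequality, this says that

$$K_{\mathscr D}(t)\le\kappa(t),\qquad \kappa(t)=P[\|B\|\le t].\tag{1.1}$$

The bound is severe: $\log\kappa(t)\sim-\pi^2/(8t^2)$ as $t\to0$, and $\kappa(\frac1{15})<10^{-100}$. How much of (1.1) survives when regularity is dropped?

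For ordinary risk functions, the asymptotic minimax theorems of Dvoretzky, Kiefer and Wolfowitz (1956) and Millar (1979) dispense with regularity. They do not settle the present question, because the center of the ball is free to vary with the unknown distribution. That freedom matters even at a single point $x$. Consider

$$Mn^{-1/2}\big\lfloor n^{1/2}\tilde F_n(x)/M\big\rfloor .\tag{1.2}$$

For large $M$, this estimator of $F(x)$ takes one of two values with high probability. It therefore has an atom of mass nearly $\frac12$ or more, whatever $F$ may be.

Exact rounding of this sort deteriorates with dimension. For estimating $d$ Bernoulli parameters, Dixon, Pavan, Vander Woude and Vinodchandran (2023) showed that $d+1$ possible values are necessary and sufficient. Chase, Moran and Yehudayoff (2023) relate such lists to the largest atom, and Chen, Bastan, Pavan and Vinodchandran (2026) bound their cost in sample size. Hopkins, Impagliazzo and Ye (2025) study approximate agreement of independent estimates, noting that it is automatic once the tolerance is twice the estimation error. Here the parameter is infinite dimensional and the tolerance may be much smaller than the error. One might then expect that nothing remains of (1.2).

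The theorems of Section 2 show that the value $\frac12$ does remain, and they determine the order of the logarithm of the bias needed to approach it. The closest statistical lower bounds known to us measure dispersion differently. Low (1995) and Derumigny and Schmidt-Hieber (2023) compare bias with variance or mean absolute deviation. Klaassen (1989) bounds the spread of the error distribution after averaging over the parameter.

## 2. The main results

An estimator is a sequence of Borel functions $\hat F_n$ of the sample with values in $C[0,1]$. For $t>0$ and $0\le M\le\infty$, put

$$K_n(F;t,M)=\sup_{x\in C[0,1],\ \|x\|\le M}P_F\big[\|n^{1/2}(\hat F_n-F)-x\|\le t\big].\tag{2.1}$$

The number $M$ is an allowance for bias. The choice $M=0$ gives a coverage probability, while $M=\infty$ gives the Lévy concentration function. Some restriction on $M$ or on the estimator is needed, since a constant estimator has $K_n(F;t,\infty)=1$.

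Let $F$ have density $f$ with respect to a nonatomic $\sigma$-finite measure $\mu$. Call $\{F_n\}$ a *local sequence at $F$* if the $F_n$ have $\mu$-densities $f_n$ for which $n^{1/2}(f_n^{1/2}-f^{1/2})$ converges in $L_2(\mu)$. Such a sequence satisfies $\|F_n-F\|=O(n^{-1/2})$. Regularity in Beran's sense means that $n^{1/2}(\hat F_n-F_n)$ has one and the same limit law along all local sequences.

**Definition.** The *local concentration* of an estimator at $F$ is

$$K(F;t,M)=\inf_{\{F_n\}}\ \liminf_{n\to\infty}K_n(F_n;t,M),\tag{2.2}$$

the infimum being over the local sequences at $F$.

A regular estimator has $K(F;t,\infty)\le\kappa(t)$, by (1.1) and Lemma 4 below. In the next two theorems, $t_0$, $c$ and $C$ are positive absolute constants.

**Theorem 1.** (a) *For every $t>0$ and $\varepsilon>0$, there exist $M<\infty$ and an estimator, whose values are continuous cdf's, such that*

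$$\|\hat F_n-\tilde F_n\|\le Mn^{-1/2}\quad\text{for every sample}\tag{2.3}$$

*and $K(F;t,M)\ge\frac12-\varepsilon$ for every continuous $F$.*

(b) *If $t\le t_0$, $a\ge8$ and $M=t^{-a}$, there is an estimator, whose values are continuous cdf's, which satisfies (2.3) and*

$$K(F;t,t^{-a})\ge(1-t)\min\{\tfrac12,\ c\,at^2\}\quad\text{for every continuous }F.$$

**Theorem 2.** *The following hold for every estimator and every continuous $F$.*

(a) *If $M<\infty$, then $K(F;t,M)\le\Phi(2t)$, where $\Phi$ is the standard normal cdf. If also $t\le\frac1{15}$, then $K(F;t,M)\le\frac12$.*

(b) *If $t\le t_0$ and $a\ge1$, then $K(F;t,t^{-a})\le C\,at^2$.*

The estimators of Theorem 1 do not depend on $F$, whereas Theorem 2 applies even to an estimator designed for one particular $F$. Let $V(t,M)$ be the supremum over estimators of $\inf_FK(F;t,M)$. Together the theorems give

$$\lim_{M\to\infty}V(t,M)=\tfrac12\qquad(0<t\le\tfrac1{15}),\tag{2.4}$$

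$$V(t,t^{-a})\asymp\min\{1,at^2\}\qquad\text{uniformly in }t\le t_0,\ a\ge8.\tag{2.5}$$

Thus a bias polynomial in $1/t$ already raises the concentration from $\kappa(t)$ to order $t^2$. For fixed $p\in(0,\frac12)$, the bias needed for concentration $p$ satisfies $\log M\asymp t^{-2}\log(1/t)$ as $t\to0$. For $p>\frac12$ and $t\le\frac1{15}$, no finite bias suffices.

Statement (2.4) has a version for the unrestricted concentration function. Call an estimator uniformly $n^{1/2}$-consistent if $n^{1/2}\|\hat F_n-F\|$ is bounded in probability uniformly in $n$ and $F$. By (2.3), the estimators of Theorem 1 have this property. For any estimator with this property, balls with sufficiently distant centers have probability below $\frac12$, so Theorem 2(a) holds with $M=\infty$. Within this class, and for $t\le\frac1{15}$, the sharp replacement for $\kappa(t)$ is therefore $\frac12$.

The answer changes when the infimum over $F$ is taken before the limit in $n$.

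**Theorem 3.** *For every estimator, every $t>0$ and every sequence $M_n=o(n^{1/2})$,*

$$\limsup_{n\to\infty}\ \inf_FK_n(F;t,M_n)\le\kappa(t),\tag{2.6}$$

*where $F$ ranges over the continuous cdf's on $[0,1]$. If $\|\hat F_n-F\|\to0$ in probability uniformly over these $F$, then (2.6) also holds with $M_n=\infty$. The estimator $\tilde F_n$ attains equality.*

For $M_n=0$, this is a case of the theorem of Dvoretzky et al. (1956). Theorem 3 applies in particular to the estimators of Theorem 1. Hence, for small $t$, the distributions which enforce (2.6) cannot in general be found in a local sequence at any $F$. Concentration is a criterion for which the global and the local minimax values differ.

The constants in (2.5), the order of $V(t,M)$ for $M$ much smaller than $t^{-8}$, and the limit in (2.4) for $t>\frac1{15}$ are not determined here.

## 3. Proofs

For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. For $G\in C[0,1]$, let

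$$\Psi G(x)=\max\{0,\ \min[1,\ \max_{s\le x}G(s)]\}.$$

The map $\Psi$ does not increase distances, and it fixes every continuous cdf. Replacing $\hat F_n$ by $\Psi\hat F_n$ therefore preserves (2.3) and cannot decrease $K_n(F;t,M)$.

The example rests on a deterministic lemma. Its point is that $k=2$ is allowed in every dimension.

**Lemma 1.** *Let $k\ge2$ and $R_1,\dots,R_N\ge1$. Suppose the indices are divided into $k-1$ groups, possibly empty, such that the product of the numbers $36R_i$ over each group is at most $\Lambda$. Then there is a Borel map $\varphi:\mathbb R^N\to\mathbb R^N$ with $|\varphi(y)-y|_\infty\le2k\Lambda$ such that, for every $\theta$, the image of the box $\{y:|y_i-\theta_i|\le R_i\text{ for all }i\}$ is covered by $k$ closed $|\cdot|_\infty$-balls of radius $1$.*

**Proof.** Let $z(s)$ be the distance from $s$ to the nearest even integer. Consider one group, and number its indices $1,2,\dots$. Put

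$$\sigma_0=1,\quad\sigma_i=\frac{\sigma_{i-1}}{4R_i},\quad A_i=2k\,9^i,\quad b_i=\frac{A_i}{\sigma_i},\quad u_i(y)=\sum_{j>i}A_j\,z(y_j/b_j).$$

Then $b_i=2k\prod_{j\le i}(36R_j)\le2k\Lambda$. For $y$ in the box and $i\ge0$,

$$|u_i(y)-u_i(\theta)|\le\sum_{j>i}\sigma_jR_j=\frac14\sum_{j>i}\sigma_{j-1}\le\frac{\sigma_i}3.\tag{3.1}$$

The functions $u_0$ of the several groups form a vector $u(y)\in\mathbb R^{k-1}$, which we round as follows. Call $s\in\{0,\dots,k-1\}$ *free* if every coordinate of $u(y)$ is at distance at least $1$ from $2s+2k\mathbb Z$. Each coordinate excludes at most one $s$, so a free $s$ exists. Take the least one and round every coordinate down to $2s+2k\mathbb Z$. The result $v(y)$ satisfies $|v(y)-u(y)|_\infty\le2k$.

Two vectors at $|\cdot|_\infty$-distance less than $2$ which use the same free $s$ have the same rounding. By (3.1), $v(y)$ therefore takes at most $k$ values on the box.

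Return to one group, and let $v$ denote its coordinate of $v(y)$. For $i\ge1$, set $e_i=(v-u_i(y))/A_i$. Then

$$|e_i-z(y_i/b_i)|\le A_i^{-1}\Big(2k+\sum_{1\le j<i}A_j\Big)\le\frac18.\tag{3.2}$$

Let $\zeta(e)$ equal $0$ for $e\le\frac14$, equal $1$ for $e\ge\frac34$, and be linear in between. With $l=\lfloor y_i/b_i\rfloor$, define

$$\varphi_i(y)=\begin{cases}b_i\,[\,l+\zeta(e_i)\,]&\text{if $l$ is even,}\\ b_i\,[\,l+1-\zeta(e_i)\,]&\text{if $l$ is odd.}\end{cases}$$

Clearly $|\varphi_i(y)-y_i|\le b_i$.

Now restrict $y$ to the part of the box on which $v(y)$ has a given value. Over the whole box, $y_i/b_i$ ranges through an interval of length $2R_i/b_i<\frac18$. There are two cases.

If this interval contains an integer $l'$, then (3.2) gives $\zeta(e_i)=0$ when $l'$ is even and $\zeta(e_i)=1$ when $l'$ is odd. Either way, $\varphi_i(y)=b_il'$ throughout.

If it contains no integer, then $l$ is constant. Replacing $u_i(y)$ by $u_i(\theta)$ turns $\varphi_i(y)$ into a constant and, by (3.1), changes it by at most $2b_i\sigma_i/(3A_i)=\frac23$.

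Thus each of the at most $k$ parts is mapped into a ball of radius $1$. ∎

**Proof of Theorem 1.** By monotonicity in $t$, we may assume $t\le1$. Let $d=2^J$ and $2\le k\le d$. We construct an estimator satisfying (2.3) and

$$K(F;t,M)\ge\frac{1-8d\,e^{-dt^2/256}}k\quad\text{for all }F,\qquad M=37d^3e^{7d/(k-1)}.\tag{3.3}$$

*The grid.* Enumerate all grids $0=x_0<\dots<x_d=1$ of rational numbers. Among the first $n$ grids, select the first whose cells all have $\tilde F_n$-mass at most $2/d-n^{-1/4}$. If there is none, select the first grid.

For each continuous $F$, there is a first grid whose cells all have $F$-mass less than $2/d$. Along a local sequence at $F$, we have $\|\tilde F_n-F\|=O_P(n^{-1/2})$. With probability tending to one, this grid passes the test and its finitely many predecessors fail. In calculating limits, we may therefore treat it as the selected grid.

*The estimator.* A block of level $h$, where $0\le h\le J$, is an interval $I=[x_{i2^h},x_{(i+1)2^h}]$. For $h\ge1$, let $x',x''$ be its end points and $x^\circ$ its middle grid point. Put

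$$\varepsilon_I=2^{-h-1}t,\qquad R_I=4^h,\qquad y_I(G)=\varepsilon_I^{-1}\big[G(x^\circ)-\tfrac12G(x')-\tfrac12G(x'')\big].$$

Let $\tau_I$ be the Schauder tent of height $1$ on $[i2^h/d,(i+1)2^h/d]$, composed with the piecewise linear map sending each $x_j$ to $j/d$. Define $\Gamma y=\sum_I\varepsilon_Iy_I\tau_I$, summing over the blocks of level at least $1$. Tents of one level do not overlap, so

$$\|\Gamma y\|\le\tfrac12t\,|y|_\infty.\tag{3.4}$$

If $G(0)=G(1)=0$, then $\Gamma y(G)$ is the linear interpolant $\Pi G$ of $G$ on the grid.

The numbers $\log(36R_I)$ are at most $\log(36d^2)$, and their sum is at most

$$d\sum_{h\ge1}2^{-h}(\log36+h\log4)<7d.$$

Assign them in turn to whichever of $k-1$ groups has the smallest current sum. Lemma 1 then applies with $\Lambda=36d^2e^{7d/(k-1)}$. With $Y=y(n^{1/2}\tilde F_n)$, define

$$F_n^*=\tilde F_n+n^{-1/2}\,\Gamma\big(\varphi(Y)-Y\big),\qquad\hat F_n=\Psi F_n^*.$$

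Since $F_n^*(0)=0$ and $F_n^*(1)=1$, the function $\hat F_n$ is a continuous cdf. Inequality (2.3) follows from (3.4) and Lemma 1.

*Its concentration.* Fix a local sequence at $F$. Put $\alpha_n=n^{1/2}(\tilde F_n-F_n)$ and $\theta=y(n^{1/2}F_n)$. Then $Y=\theta+y(\alpha_n)$ and

$$n^{1/2}(F_n^*-F_n)=(\alpha_n-\Pi\alpha_n)+\Gamma\big(\varphi(Y)-\theta\big).\tag{3.5}$$

Let $\mathscr E_n$ be the event that, on every block of every level $h\ge0$, $\alpha_n$ differs from its value at the left end point by less than $2^ht/4$. On $\mathscr E_n$ we have $\|\alpha_n-\Pi\alpha_n\|\le t/2$ and $|y_I(\alpha_n)|\le R_I$ for all $I$. By Lemma 1, $\varphi(Y)$ then lies within $1$ of one of $k$ nonrandom points $c_s$. These may be taken with $|c_s-\theta|_\infty\le1+2k\Lambda+d^2$.

By (3.4), on $\mathscr E_n$ the process (3.5) lies within $t$ of one of the $k$ functions $\Gamma(c_s-\theta)$, each of norm at most $M$. Hence $K_n(F_n;t,M)\ge P(\mathscr E_n)/k-o(1)$.

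The quantile transformation and Donsker's theorem show that $\alpha_n$ converges weakly to $B\circ F$. The process $s\mapsto B(u+s)-B(u)$ has the law of $W(s)-sW(1)$, with $W$ a Brownian motion. Consequently

$$P\Big[\sup_{0\le s\le\ell}|B(u+s)-B(u)|\ge\lambda\Big]\le4e^{-\lambda^2/(8\ell)}\qquad(0<\ell\le1-u).$$

There are $d2^{-h}$ blocks of level $h$, each of $F$-mass less than $2^{h+1}/d$. The conditions defining $\mathscr E_n$ describe an open subset of $C[0,1]$. Therefore

$$\limsup_nP(\mathscr E_n^c)\le\sum_{h\ge0}4d\,2^{-h}\exp(-2^hdt^2/256)\le8d\,e^{-dt^2/256},$$

which proves (3.3).

For (a), take $k=2$ and $d$ large. For (b), choose the power of two $d$ and the integer $k$ by

$$2^{10}\le\frac{dt^2}{\log(1/t)}<2^{11},\qquad k=1+\Big\lceil\frac{2^{17}}{at^2}\Big\rceil.$$

If $t_0$ is small, then $k\le d$, $8de^{-dt^2/256}\le8dt^4\le t$ and $37d^3\le t^{-7}$. Also $7d/(k-1)\le\frac a8\log(1/t)$. The $M$ of (3.3) is thus at most $t^{-7-a/8}\le t^{-a}$. Finally, $1/k\ge\min\{\frac12,\ at^2/(3\cdot2^{17})\}$. ∎

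Two further lemmas are needed for Theorem 2. Below, $P_\theta$ refers to $Y=\theta+Z$, with $Z$ distributed as $N(0,I_d)$, together with an independent uniform variable $U$.

**Lemma 2.** *Suppose $K(F;t,M)\ge p$ with $M<\infty$. Let $d\ge1$ and $\rho<\infty$, and put $r=2d^{1/2}t$ and $b=2d^{1/2}M$. There is a statistic $T=T(Y,U)\in\mathbb R^d$ such that, for each $|\theta|\le\rho$, some point $c(\theta)$ satisfies*

$$|c(\theta)-\theta|_\infty\le b,\qquad P_\theta[\,|T-c(\theta)|_\infty\le r\,]\ge p.\tag{3.6}$$

**Proof.** Let $h_i$ equal $d^{1/2}$ on the left half of $((i-1)/d,i/d]$, equal $-d^{1/2}$ on the right half, and vanish elsewhere. For each $\theta$ and all large $n$, the functions $f\,[1+n^{-1/2}\sum_i\theta_i\,h_i\circ F]$ are densities, and they form a local sequence. They are the local alternatives of a model which is differentiable in quadratic mean, with identity information matrix.

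Choose $x_i$ with $F(x_i)=(i-\frac12)/d$. The cdf's of these densities satisfy $2(dn)^{1/2}[F_{n,\theta}(x_i)-F(x_i)]=\theta_i$. Let $T_n$ have coordinates $2(dn)^{1/2}[\hat F_n(x_i)-F(x_i)]$, truncated at $\pm(\rho+b+r)$. For $|\theta|\le\rho$, the hypothesis supplies points $c_n(\theta)$ with

$$|c_n(\theta)-\theta|_\infty\le b,\qquad\liminf_nP_{F_{n,\theta}}[\,|T_n-c_n(\theta)|_\infty\le r\,]\ge p.$$

Pass to a subsequence along which $T_n$ and the normalized score converge jointly in law under $F$. By Le Cam's third lemma, $T_n$ then converges in law under every $\theta$. The asymptotic representation theorem (van der Vaart (1998), Theorem 7.10) states that, in such a model, these limits are the $P_\theta$-laws of a single randomized statistic $T(Y,U)$. Take $c(\theta)$ to be a limit point of $c_n(\theta)$ along the subsequence, and apply the portmanteau theorem for closed sets. ∎

The next lemma is a standard entropy inequality.

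**Lemma 3.** *Under $P^0$, let $Z$ be $N(0,I_d)$ and independent of a random element $\xi$. If $dP/dP^0\le D$, then $E_P|E_P(Z\mid\xi)|^2\le2\log D$.*

**Proof.** Let $g=E_P(Z\mid\xi)$, a function of $\xi$. The variable $\exp(g^{\mathsf T}Z-|g|^2/2)$ has $P^0$-expectation $1$, and hence $P$-expectation at most $D$. Its logarithm has $P$-expectation $E_P|g|^2/2$. Apply Jensen's inequality. ∎

For an event $A$ determined by $(Y,U)$, we have $\nabla_\theta P_\theta(A)=E_\theta[Z1_A]$. Taking $\xi$ constant in Lemma 3 gives

$$|\nabla_\theta P_\theta(A)|\le P_\theta(A)\,[2\log(1/P_\theta(A))]^{1/2}.\tag{3.7}$$

**Proof of Theorem 2(a).** Suppose $K(F;t,M)\ge p$ for some $p\in(\frac12,1)$. Apply Lemma 2 with $d=1$, so that $r=2t$ and $b=2M$, while $\rho$ may be arbitrarily large. Let $I(\theta)=[c(\theta)-r,c(\theta)+r]$. The Neyman–Pearson lemma gives

$$P_{\theta'}[T\in I(\theta)]\ge\Phi\big(\Phi^{-1}(p)-|\theta-\theta'|\big).\tag{3.8}$$

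Let $0<z<\Phi^{-1}(p)$ and $|\theta-\theta'|\le2z$. At the midpoint of $\theta$ and $\theta'$, both $I(\theta)$ and $I(\theta')$ have probability greater than $\frac12$. They must intersect, so $|c(\theta)-c(\theta')|\le2r$. Adding over $N$ consecutive steps gives $2zN-2b\le2rN$. Since $N$ is arbitrary, $z\le r$. Thus $p\le\Phi(2t)$.

Next let $\theta$ range over an interval of length $0.82$. At its midpoint, each $I(\theta)$ has probability at least $\Phi(-0.41)>\frac13$, so no three of them are pairwise disjoint. Along a fine subdivision, $c(\theta)$ moves in steps of at most $2r$. If it increased by more than $6r$ between the end points, some intermediate value would be more than $2r$ from both end values. That would give three disjoint intervals.

It follows that $0.82N-2b\le6rN$ for every $N$. Hence $12t\ge0.82$, and so $t>\frac1{15}$. ∎

**Proof of Theorem 2(b).** We construct a smooth map $S$ which stays near the identity, so that its Jacobian determinant cannot be small everywhere. Concentration will force all but $2/p$ singular values of its derivative to be small.

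Let $p=K(F;t,M)$ with $M=t^{-a}$, and take

$$d=\lfloor2^{-24}t^{-2}\log(1/t)\rfloor,\qquad\beta=d^{1/2}(b+r)=2d(M+t),\qquad\rho=9\beta$$

in Lemma 2. By decreasing $t_0$, we can make $d$ exceed any absolute constant, and also $d\ge1/t$. Then $r\le2^{-11}(\log d)^{1/2}$ and $\beta\ge1$. We shall prove that

$$p\le3d^{-1}\log(\beta d^2).\tag{3.9}$$

This suffices, since $\beta d^2\le t^{-a-7}\le t^{-8a}$ for small $t$. In proving (3.9), we may assume $p\ge4/d$. All derivatives are with respect to $\theta$.

*Step 1: a slowly varying local center.* Let $Q(x)=x+[-2r,2r]^d$ and $q_\theta(x)=P_\theta[T\in Q(x)]$. Put $m=\lceil d^{1/2}\rceil$ and $H=\sum_{j\le m}j^{-1}\ge\frac12\log d$. When $q_\theta(x)>0$, draw $T_1,\dots,T_m$ independently from the $P_\theta$-law of $T$ conditioned on $T\in Q(x)$. Define

$$\hat L=H^{-1}\sum_{j=1}^mj^{-1}\max(T_1,\dots,T_j),\qquad L_\theta(x)=E\hat L,$$

with maxima taken coordinatewise. Both $\hat L$ and $L_\theta(x)$ lie in $Q(x)$.

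Let $g=g(s)$ be the probability that coordinate $i$ of $T_1$ exceeds $s$. Writing each expected maximum as an integral of $1-(1-g)^j$, we find

$$\nabla L_{\theta,i}(x)=H^{-1}\int_{x_i-2r}^{x_i+2r}\ \sum_{j=1}^m(1-g)^{j-1}\,\nabla g\ ds.$$

Suppose $q_\theta(x)\ge1/d$. Applying (3.7) to the numerator and denominator of $g$ gives $|\nabla g|\le2g[2\log(d/g)]^{1/2}$. The sum is at most $\min(m,1/g)$, and $g[\log(d/g)]^{1/2}$ is increasing on $(0,1]$. The integrand therefore has norm at most $2[2\log(md)]^{1/2}\le4(\log d)^{1/2}$. Consequently

$$|\nabla L_{\theta,i}(x)|\le32\,r(\log d)^{-1/2}\le\tfrac1{64}.\tag{3.10}$$

*Step 2: averaging the centers.* Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, with $\psi'\le3$. Put $N=\lceil\log d\rceil$ and

$$w_\theta(x)=\psi\big(q_\theta(x)/p\big)\,\psi\big(2-|x-\theta|/\beta\big),\qquad W(\theta)=E_\theta\,w_\theta^N(T).$$

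On the event in (3.6), $Q(T)$ contains the cube of radius $r$ about $c(\theta)$, and $|T-\theta|\le\beta$. Thus $w_\theta(T)=1$ there, and $W(\theta)\ge p$.

Where $w_\theta(x)>0$, we have $q_\theta(x)>p/2\ge2/d$ and $|L_\theta(x)-\theta|\le\frac32\beta+2rd^{1/2}\le4\beta$. Where $w_\theta(x)=0$, its gradient vanishes. By (3.7), $|\nabla w_\theta(x)|\le6(\log d)^{1/2}$ everywhere. Hölder's inequality and $W^{-1/N}\le e$ now give, for large $d$,

$$E_\theta|\nabla w_\theta^N(T)|\le6N(\log d)^{1/2}\,W^{1-1/N}\le W\log^2d.\tag{3.11}$$

Let $\nu_\theta$ have density $w^N_\theta(T)/W(\theta)$ with respect to $P_\theta$, and define $S(\theta)=E_{\nu_\theta}L_\theta(T)$. Then $|S(\theta)-\theta|\le4\beta$. The functions $w_\theta^N(x)$ and $w_\theta^N(x)L_\theta(x)$, the latter taken as $0$ where $w_\theta(x)=0$, are continuously differentiable in $\theta$. Their values and derivatives are locally bounded, uniformly in $x$. So $S$ is continuously differentiable for $|\theta|<9\beta$. Writing $L=L_\theta(T)$ and $\nu=\nu_\theta$, we have

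$$DS=E_\nu[DL]+E_\nu[(L-S)Z^{\mathsf T}]+W^{-1}E_\theta\big[(L-S)(\nabla w_\theta^N(T))^{\mathsf T}\big].\tag{3.12}$$

If $|y|\le4\beta$, the map $\theta\mapsto y+\theta-S(\theta)$ sends the closed ball of radius $8\beta$ into itself. By Brouwer's theorem, the image of that ball under $S$ contains the ball of radius $4\beta$. Comparing volumes, we obtain a point $\theta$ with

$$|\det DS(\theta)|\ge2^{-d}.\tag{3.13}$$

Fix this point.

*Step 3: the singular values.* Choose a maximal family $x^1,\dots,x^k$ in $\{w_\theta>0\}$ whose cubes $Q(x^j)$ are disjoint. Then $k\le2/p\le d/2$. For $x$ with $w_\theta(x)>0$, let $j(x)$ be the first index with $|x-x^j|_\infty\le4r$. Every point of $Q(x)$ is within Euclidean distance $6rd^{1/2}$ of $x^{j(x)}$.

Let $R$ be the matrix obtained from (3.12) by replacing $L-S$ with $L-x^{j(T)}$ in both places. The columns of $DS-R$ lie in the span of the vectors $x^j-S$, so $DS-R$ has rank at most $k$.

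We bound the nuclear norm $\|R\|_1$, the sum of the singular values of $R$. By (3.10), the first term contributes at most $d/64$. By (3.11), the third contributes at most $6rd^{1/2}\log^2d$.

For the second term, draw $(Z,U)$ according to $\nu$, and then draw $T_1,\dots,T_m$ as in Step 1 with $x=T$. Put $\xi=(T_1,\dots,T_m,j(T))$. Since $\hat L-x^{j(T)}$ is a function of $\xi$,

$$E_\nu\big[(L-x^{j(T)})Z^{\mathsf T}\big]=E\big[(\hat L-x^{j(T)})Z^{\mathsf T}\big]=E\big[(\hat L-x^{j(T)})\,E(Z\mid\xi)^{\mathsf T}\big].$$

Compare the joint law of $(Z,U,\xi)$ with the product law under which $(Z,U)$ has its $P_\theta$-distribution, the $T_i$ have the $P_\theta$-law of $T$, and the index is uniform on $\{1,\dots,k\}$. The density of the former with respect to the latter is at most $p^{-1}(2/p)^mk\le d^{m+2}$. By Lemma 3, the second term has nuclear norm at most

$$6rd^{1/2}\,[2(m+2)\log d]^{1/2}=O(d^{3/4}\log d).$$

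Hence $\|R\|_1\le d/32$ for large $d$.

With singular values in decreasing order, the rank bound gives $s_{k+i}(DS)\le s_i(R)$. By the inequality of arithmetic and geometric means,

$$\prod_{i>k}s_i(DS)\le\Big(\frac{\|R\|_1}{d-k}\Big)^{d-k}\le16^{-(d-k)}\le4^{-d}.$$

Also $E_\nu|Z|\le(d/p)^{1/2}\le d$ and $|L-S|\le8\beta$. So (3.10)–(3.12) give

$$s_1(DS)\le d/64+8\beta(d+\log^2d)\le\beta d^2.$$

Together with (3.13), these bounds yield $2^d\le(\beta d^2)^k$. Since $k\le2/p$, inequality (3.9) follows. ∎

The last lemma converts a bound on diameters into a bound on probabilities.

**Lemma 4.** *Suppose the laws of $Z_n$ converge weakly to $\mathscr D$ on $C[0,1]$. Let $A_n$ be Borel sets such that $\limsup_n\operatorname{diam}(A_n\cap\mathscr K)\le2t$ for every compact $\mathscr K$. Then $\limsup_nP[Z_n\in A_n]\le K_{\mathscr D}(t)$.*

**Proof.** Choose a compact $\mathscr K$ with $P[Z_n\notin\mathscr K]\le\varepsilon$ for all $n$, and pass to a subsequence attaining the upper limit. If $A_n\cap\mathscr K$ is empty infinitely often, that limit is at most $\varepsilon$.

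Otherwise, along a further subsequence, the closures of $A_n\cap\mathscr K$ converge in the Hausdorff metric to a compact set $A$ of diameter at most $2t$. The upper and lower envelopes of $A$ are continuous, by equicontinuity. Their average $x$ is within $t$ of every member of $A$. For each $\delta>0$, the portmanteau theorem bounds the limit by $\mathscr D\{y:\|y-x\|\le t+\delta\}+\varepsilon$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 3.** After applying $\Psi$, we may assume that $\hat F_n$ is nondecreasing with values in $[0,1]$. Let $\bar F_n=\lfloor n\hat F_n\rfloor/n$, $z_i=1-2^{-i}$ and $I_i=(z_{i-1},z_i)$. We first find a distribution under which $\bar F_n$ behaves like a monotone function of the sample cdf.

Fix $n$. Given positive integers $e_0<s_1<e_1<\dots<s_n<e_n$, draw one point uniformly from each $I_{s_i}$ and arrange the points in random order. Record the resulting law of $(\bar F_n(z_{e_0}),\dots,\bar F_n(z_{e_n}))$. These laws live on a common finite set. They can therefore be divided into finitely many classes, each of total variation diameter at most $1/n$.

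Ramsey's (1930) theorem states that any finite coloring of the $(2n+1)$-element sets of positive integers is constant on all such subsets of some infinite set. Let $h_1<h_2<\cdots$ be such a set for the present classes. Let $(g_0,\dots,g_n)$ be a random vector having one of the recorded laws in the common class. It is nondecreasing.

Let $F$ be the average of the uniform distributions on $I_{h_{2i}}$, $1\le i\le n^3$. Generate a sample from $F$ by taking independent uniform variables $U_1,\dots,U_n$, independent of $g$, and using for each $U$ the component numbered $\lceil n^3U\rceil$. Let $G_n$ be the sample cdf of the $U$'s. With $l=\lceil n^{9/4}\rceil$, put

$$u_j=jl/n^3,\qquad\xi_j=z_{h_{2jl+1}}\qquad(0\le j\le n^3/l).$$

Then $F(\xi_j)=u_j$, and exactly $nG_n(u_j)$ observations lie below $\xi_j$.

With probability tending to one, the $n$ components used are distinct and every $(u_j,u_{j+1}]$ contains a $U$. In that event, the integers $h_{2jl+1}$ lie in different gaps among the sampled indices $s_1<\dots<s_n$, counting the two outer gaps. Every gap contains some $h_i$ with $i$ odd. Hence the $h_{2jl+1}$ can be completed to an interlacing sequence $e_0,\dots,e_n$ from the Ramsey set. Given the order statistics of the $U$'s, the law of $(\bar F_n(\xi_j))_j$ is therefore within $1/n$ of the law of $(g_{nG_n(u_j)})_j$.

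Choose a center $x$ which comes within $1/n$ of attaining $K_n(F;t,M_n)$. Put $c_j=u_j+n^{-1/2}x(\xi_j)$ and $t_n=t+n^{-1/2}$. Then $\max_j|c_j-u_j|\to0$ and

$$K_n(F;t,M_n)\le P\big[\,|g_{nG_n(u_j)}-c_j|\le t_nn^{-1/2}\text{ for all }j\,\big]+o(1).\tag{3.14}$$

By independence, (3.14) remains true when the random vector is replaced by its most favorable value. Extend that value to a nondecreasing function $g$ on the line, with $g(i/n)=g_i$.

Let $Z_n$ interpolate the values $n^{1/2}(G_n(u_j)-u_j)$ linearly, and be constant after the last $u_j$. Then $Z_n$ converges weakly to $B$. The event in (3.14) is $\{Z_n\in A_n\}$, where

$$A_n=\big\{y\in C[0,1]:\ |g(u_j+n^{-1/2}y(u_j))-c_j|\le t_nn^{-1/2}\text{ for all }j\big\}.$$

Inequality (2.6) will follow once we verify the hypothesis of Lemma 4.

Suppose it fails for a compact $\mathscr K$. Then there is a $\delta>0$ such that, for infinitely many $n$, some $y,y'\in A_n\cap\mathscr K$ have $\max(y-y')\ge2t+3\delta$. By equicontinuity, $y-y'\ge2t+2\delta$ on an interval whose length $\lambda>0$ does not depend on $n$.

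The spacing of the $u_j$ is $o(n^{-1/2})$, so we can choose $m$ with $u_m=(2t+\delta+o(1))n^{-1/2}$. For large $n$, and for all $u_j,u_{j+m}$ in that interval, equicontinuity gives

$$u_{j+m}+n^{-1/2}y'(u_{j+m})\le u_j+n^{-1/2}y(u_j).$$

Since $g$ is nondecreasing and $y,y'\in A_n$, it follows that $c_{j+m}-c_j\le2t_nn^{-1/2}$. Add these inequalities over the $(\lambda+o(1))/u_m$ consecutive steps which cross the interval. Because $\max_j|c_j-u_j|\to0$, the result is

$$\lambda\le\frac{2t}{2t+\delta}\,\lambda+o(1),$$

a contradiction. This proves (2.6).

If the estimator is uniformly consistent, there are $\varepsilon_n\to0$ with $\sup_FP_F[\|\hat F_n-F\|>\varepsilon_n]\to0$. Then $K_n(F;t,\infty)\le K_n(F;t,n^{1/2}\varepsilon_n+t)+o(1)$ uniformly in $F$, which gives the second assertion. Finally, $\tilde F_n$ is almost surely within $1/n$ of the sample cdf. By Kolmogorov's limit theorem, it has $K_n(F;t,0)\to\kappa(t)$ uniformly in $F$, which gives equality. ∎

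Several devices used above come from other subjects. Lemma 1 was suggested by the existence of continuous functions whose level sets contain no arcs (Bing (1951), Levin (1996)); the function $u_0$ is a quantitative substitute for such a function. The rounding of $u(y)$ uses the shifted cubes of dimension theory (Ostrand (1965)), and rounding maps with the same property appear in Dixon et al. (2023). The overlap argument in Theorem 2(a) extends to positive radius their observation that an atom of mass greater than $\frac12$ cannot be guaranteed. The reduction in Theorem 3 follows the idea of Yu and Chow (1991) that any estimator is nearly invariant under some continuous distribution, with Ramsey's theorem used as in Alon, Livni, Malliaris and Moran (2019).
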